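# On the best bi-Lipschitz constants of generalized (affine) phase retrieval in the complex case

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how small the ratio of the upper to the lower Lipschitz bound can be for $m$ quadratic measurements on $\mathbb C^n$, $n\ge2$, with the nuclear metric on signals and the Euclidean norm on data. Put $m_n=n^2-\binom{2\lfloor n/2\rfloor}{2}$. For Hermitian measurements the least ratio equals $\sqrt{2-2/n}$ if $m\ge n^2-1$, equals $\sqrt2$ if $m_n\le m\le n^2-2$, and exceeds $\sqrt2$ if $m<m_n$. The excess has order $\sqrt{n/m}$ for $Cn\le m\le n^{5/3}$. For positive semidefinite measurements and for generalized affine phase retrieval, the squared ratio is always at least $4(n+1)/(\sqrt m+1)$. This bound is asymptotically attained when $m/n\to\infty$ and $m/n^2\to0$.

MSC: 42C15

Keywords: Generalized phase retrieval; Affine phase retrieval; Bi-Lipschitz; Condition number

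## 1 Introduction

In phase retrieval a signal has to be reconstructed from quadratic data, and the Lipschitz bounds of the measurement map govern the effect of noise. The frame version of the problem goes back to Balan, Casazza and Edidin [3], and its Lipschitz bounds for complex signals were studied in [2]. Wang and Xu [17] allowed arbitrary Hermitian measurements, a model called generalized phase retrieval (GPR). Huang and Xu [7] considered norms of affine maps, a model called generalized affine phase retrieval (GAPR). Zhuang [19] proved bi-Lipschitz inequalities for both models over $\mathbb C$; see [4] for matrix-valued signals. These results do not say how close the two bounds can be for a given number of measurements.

The closest work on that question is by Peng, Han and Huang [10]. For complex rank-one intensity measurements they show that the ratio of the bounds is at least $2$, and that Gaussian vectors approach $2$ as $m\to\infty$. Constants of the same kind are known for magnitude measurements [18] and for the $\ell_1$ norm on the data [15]. In infinite dimensions, Needell, Plan, Szczepanski and Yılmaz [9] construct an indefinite system with stability constant $\sqrt2$ and prove that no semidefinite system is stable. Here we study the dependence on both the dimension and the number of measurements.

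Let $n\ge2$ and let $H_n$ be the real space of $n\times n$ Hermitian matrices. We write $\|T\|_p$ for the Schatten norms and $\|T\|$ for the operator norm. For $A=\{A_j\}_{j=1}^m\subset H_n$ and $x,y\in\mathbb C^n$, set
$$M_A(x)=(x^*A_1x,\dots,x^*A_mx),\qquad d_2(x,y)=\|xx^*-yy^*\|_1,\qquad d(x,y)=\|x-y\|.$$
Let $L_A$ and $U_A$ be the best constants in
$$L_A\,d_2(x,y)\le\|M_A(x)-M_A(y)\|\le U_A\,d_2(x,y).$$
Theorem 2.3 of [19] gives variational formulas for them and shows that $L_A>0$ when $A$ is phase retrievable. Put $\kappa_A=U_A/L_A$, with $\kappa_A=\infty$ if $L_A=0$. Let $\kappa(n,m)$ be the infimum of $\kappa_A$ over all $A$, and let $\kappa_+(n,m)$ be the infimum over positive semidefinite families.

For $B_j\in\mathbb C^{r_j\times n}$ and $b_j\in\mathbb C^{r_j}$, set $M_{B,b}(x)=(\|B_jx+b_j\|^2)_{j=1}^m$. Theorem 2.5 of [19] states that for generic measurements with $m\ge4n$ there are $c_0,c_1>0$ such that
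$$c_0\big(d_2^2(x,y)+d^2(x,y)\big)\le\|M_{B,b}(x)-M_{B,b}(y)\|^2\le c_1\big(d_2^2(x,y)+d^2(x,y)\big)\tag{1.1}$$
for all $x,y$. Let $\rho(n,m)$ be the infimum of $c_1/c_0$ over all $(B,b)$ satisfying (1.1), with the $r_j$ arbitrary.

Section 2 concerns Hermitian measurements. We compute $\kappa(n,m)$ for every $m\ge m_n$, where
$$m_n=n^2-\binom{2\lfloor n/2\rfloor}{2}=\begin{cases}n(n+1)/2,& n\text{ even},\\ n(n+1)/2+n-1,& n\text{ odd},\end{cases}$$
and we show that $m_n$ is exactly the number of measurements needed to reach the ratio $\sqrt2$. We also prove that $\kappa(n,m)-\sqrt2$ has order $\sqrt{n/m}$ for $Cn\le m\le n^{5/3}$. Between $n^{5/3}$ and $m_n$ the order remains open.

Section 3 concerns semidefinite and affine measurements. We prove a lower bound valid for all $m$, and obtain
$$\rho(n,m)\sim\kappa_+(n,m)^2\sim\frac{4n}{\sqrt m}\qquad\text{as } m/n\to\infty,\ \ m/n^2\to0 .$$
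The square-root maps and the Cramér–Rao bounds of [19] are not considered. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

## 2 Stability with Hermitian measurements

Define $\mathcal A:H_n\to\mathbb R^m$ by $\mathcal A(T)=(\operatorname{Tr}A_jT)_j$, so that $M_A(x)=\mathcal A(xx^*)$. A difference $xx^*-yy^*$ has at most one eigenvalue of each sign. Hence $L_A$ and $U_A$ are the minimum and the maximum of $\|\mathcal A(T)\|$ on
$$\Sigma=\{s\,xx^*-t\,yy^*:\ x,y\text{ orthonormal},\ s,t\ge0,\ s+t=1\}.$$
We write $T=T_+-T_-$ for the decomposition into positive and negative parts, and $T^\circ=T-\frac{\operatorname{Tr}T}{n}I$.

If $x$ is uniform on the unit sphere, then $\mathbb E(xx^*)^{\otimes k}$ is the normalized projection onto the symmetric tensors. For traceless $X,Y,Z\in H_n$ this gives
$$\mathbb E(x^*Xx)(x^*Yx)=\frac{\operatorname{Tr}XY}{n(n+1)},\qquad
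\mathbb E(x^*Xx)(x^*Yx)(x^*Zx)=\frac{2\Re\operatorname{Tr}XYZ}{n(n+1)(n+2)}.\tag{2.1}$$
For arbitrary $X\in H_n$ it gives
$$\mathbb E(x^*Xx)^2=\frac{(\operatorname{Tr}X)^2+\|X\|_2^2}{n(n+1)}.\tag{2.2}$$

The last part of the next lemma averages over orthogonal pairs, as is done in [15, 18].

**Lemma 2.1** *For every $A\subset H_n$ the following hold.*

1. $U_A=\max_{\|x\|=1}\|M_A(x)\|=\max_{a\in\mathbb R^m,\,\|a\|=1}\|\sum_ja_jA_j\|$.
2. *If $x,y$ are orthonormal, then $\langle M_A(x),M_A(y)\rangle\le U_A^2-2L_A^2$.*
3. $\sum_j\|A_j^\circ\|_2^2\ge2(n^2-1)L_A^2$.

*Proof* The first equality in (1) follows from the triangle inequality on $\Sigma$. The second follows by maximizing $x^*(\sum_j a_jA_j)x$ over $a$ and $x$ in either order.

For orthonormal $x,y$ we have $d_2(x,y)=2$, so
$$4L_A^2\le\|M_A(x)-M_A(y)\|^2\le2U_A^2-2\langle M_A(x),M_A(y)\rangle.$$
This proves (2).

Let $T=xx^*-yy^*$ for a uniformly random orthonormal pair. The quadratic form $X\mapsto\mathbb E(\operatorname{Tr}XT)^2$ on traceless Hermitian matrices is invariant under unitary conjugation, which acts irreducibly. Its trace is $\mathbb E\|T\|_2^2=2$, so it equals $2\|X\|_2^2/(n^2-1)$. Averaging $4L_A^2\le\sum_j(\operatorname{Tr}A_j^\circ T)^2$ gives (3). ∎

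### 2.1 Exact ratio of GPR

The key step is a dimension bound for spaces that are closed under taking positive parts. Such spaces occur as kernels of noncommutative Dirichlet forms [1] and are closely related to Jordan algebras [6]. We give a direct proof of the bound we need.

**Lemma 2.2** *Let $N\subset H_n$ be a real subspace that contains no matrix of rank one, and suppose that $T_+\in N$ whenever $T\in N$. Then $\dim N\le\binom{2\lfloor n/2\rfloor}{2}$.*

*Proof* Call a subspace of $\mathbb C^n$ a *support* if it is the range of a positive semidefinite element of $N$. A sum of supports is a support, so there is a largest one, $V$. Since $T_\pm\in N$ for $T\in N$, every element of $N$ has its range in $V$. Put $v=\dim V$, and write $P_E$ for the orthogonal projection onto a subspace $E$.

We first show that $N$ is closed under compression to supports. Let $T,X\in N$ be positive semidefinite and let $E$ be the range of $T$. Then
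$$\lim_{t\to\infty}(X-tT)_+=P_{E^\perp}XP_{E^\perp}.\tag{2.3}$$
To see this, fix $z>\|X\|$ and let $X'$ be the compression of $X$ to $E^\perp$. By block inversion, $R_t=(zI-X+tT)^{-1}$ tends to $0\oplus(zI-X')^{-1}$ on $E\oplus E^\perp$. Moreover $(X-tT)_+=g(R_t)$ for the continuous function $g(u)=(z-1/u)_+$, $g(0)=0$. This gives (2.3).

By (2.3) and linearity, $P_{E^\perp}XP_{E^\perp}\in N$ for all $X\in N$. If $F\supset E$ is a support, we take $X\succeq0$ with range $F$ and find that $F\cap E^\perp$ is a support. Therefore $V$ is an orthogonal sum of minimal nonzero supports. Applying the compression property to the support $E'=V\cap E^\perp$ in place of $E$, we also obtain
$$P_EXP_E\in N\qquad(X\in N).\tag{2.4}$$

We now prove $\dim N\le\binom v2$ by induction on $v$, the case $v=0$ being trivial. Let $E$ be a minimal nonzero support, equal to the range of $T\succeq0$. Its dimension $k$ is at least $2$.

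Every $Y\in N$ with range in $E$ is a real multiple of $T$. Indeed, if $\lambda$ is maximal with $Y-\lambda T\succeq0$, then the range of $Y-\lambda T$ is a proper subspace of $E$, hence zero. Fix $0\ne e\in E$. By (2.4), the map $X\mapsto Xe$ sends $N$ into $\mathbb R\,Te\oplus E'$, which has real dimension $1+2(v-k)$.

Suppose $Xe=0$. Then $X_\pm e=0$. We have $P_EX_\pm P_E=\lambda_\pm T$ and $e^*Te>0$, so $\lambda_\pm=0$. Since $X_\pm\succeq0$, both matrices vanish on $E$. Thus $X$ lies in the space $N'$ of elements of $N$ with range in $E'$. This space satisfies the hypotheses of the lemma and has largest support $E'$. By induction,
$$\dim N\le1+2(v-k)+\binom{v-k}{2}=\binom{v-k+2}{2}\le\binom v2.\tag{2.5}$$

If $v$ is odd, some minimal support in the orthogonal decomposition of $V$ has dimension $k\ge3$. With this choice, (2.5) gives $\dim N\le\binom{v-1}{2}$. As $v\le n$, the lemma follows. ∎

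**Theorem 2.1** *For every $n\ge2$,*
$$\kappa(n,m)=\sqrt{2-2/n}\quad\text{if } m\ge n^2-1,\qquad\qquad \kappa(n,m)=\sqrt2\quad\text{if } m_n\le m\le n^2-2,$$
*and $\kappa(n,m)>\sqrt2$ if $m<m_n$. In the first two cases the value is attained by an explicit family.*

*Proof* Adding zero matrices to $A$ does not change $\kappa_A$. It is therefore enough to construct families of sizes $n^2-1$ and $m_n$, and to prove the three lower bounds.

*The ratio $\sqrt{2-2/n}$.* By (2.2) and Lemma 2.1, every family satisfies
$$U_A^2\ge\mathbb E\|M_A(x)\|^2\ge\frac{\sum_j\|A_j^\circ\|_2^2}{n(n+1)}\ge\Big(2-\frac2n\Big)L_A^2 .$$
If $A$ is an orthonormal basis of the traceless Hermitian matrices, then on $\Sigma$
$$\|\mathcal A(T)\|^2=s^2+t^2-\frac{(s-t)^2}{n}=\frac12+\Big(\frac12-\frac1n\Big)(s-t)^2 .$$
This ranges from $1/2$ to $1-1/n$, so equality is attained.

*The lower bound $\sqrt2$.* The next argument is modelled on Rankin's bound for spherical codes [11]. If $T\in\ker\mathcal A$, then $\mathcal A(T_+)=\mathcal A(T_-)$. The ranges of $T_+$ and $T_-$ are orthogonal, so their spectral decompositions and Lemma 2.1(2) give
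$$\|\mathcal A(T_+)\|^2=\langle\mathcal A(T_+),\mathcal A(T_-)\rangle\le(U_A^2-2L_A^2)\operatorname{Tr}T_+\operatorname{Tr}T_- .\tag{2.6}$$
If $m\le n^2-2$, the kernel contains a nonzero traceless $T$. Both traces in (2.6) are then positive, and so $\kappa_A\ge\sqrt2$.

*Necessity of $m_n$ measurements.* Suppose $\kappa_A\le\sqrt2$. By (2.6), $\ker\mathcal A$ is closed under taking positive parts. It contains no matrix of rank one because $L_A>0$. Lemma 2.2 gives
$$m\ge n^2-\dim\ker\mathcal A\ge m_n .$$
The set $\{A:U_A=1\}$ is compact and $L_A$ is continuous, so the infimum $\kappa(n,m)$ is attained. Hence $\kappa(n,m)>\sqrt2$ for $m<m_n$.

*Construction for $n=2q$.* We use the classical moment map of the compact symplectic group. Let $\Theta(z,w)=(-\bar w,\bar z)$ on $\mathbb C^q\oplus\mathbb C^q$. This map is antiunitary, with $\Theta^2=-I$ and $\Theta x\perp x$. The map $\sigma(T)=\Theta T\Theta^{-1}$ is an orthogonal involution of $H_n$, and $\sigma(xx^*)=(\Theta x)(\Theta x)^*$. Its $(-1)$-eigenspace is
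$$W=\left\{\begin{bmatrix}X&Y\\ \bar Y&-\bar X\end{bmatrix}:\ X=X^*,\ Y=Y^T\right\},\qquad\dim W=q^2+q(q+1)=m_n .$$
Let $A$ be an orthonormal basis of $W$. The orthogonal projection onto $W$ is $(\mathrm{id}-\sigma)/2$, so
$$\langle M_A(x),M_A(y)\rangle=\tfrac12\big(|\langle x,y\rangle|^2-|\langle\Theta x,y\rangle|^2\big).$$
This equals $1/2$ when $x=y$ is a unit vector, and it is nonpositive when $x\perp y$. Hence $U_A^2=1/2$, while $\|\mathcal A(T)\|^2\ge(s^2+t^2)/2\ge1/4$ on $\Sigma$. Thus $\kappa_A\le\sqrt2$.

*Construction for odd $n$.* Identify $\mathbb C^n$ with $e^\perp$ for a unit vector $e\in\mathbb C^{n+1}$, and take $W\subset H_{n+1}$ as above. The matrices
$$\alpha\,e(\Theta e)^*+\bar\alpha\,(\Theta e)e^*,\qquad\alpha\in\mathbb C,$$
form a real plane in $W$, and their quadratic forms vanish on $e^\perp$. Choose an orthonormal basis of $W$ with two members in this plane. Discard these two and compress the others to $e^\perp$. The Lipschitz inequalities persist on the subspace, and $(n+1)(n+2)/2-2=m_n$ measurements remain. ∎

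### 2.2 Ratio of GPR with fewer measurements

We now estimate the excess over $\sqrt2$. Lemma 2.1(2) controls inner products from one side only, and we recover the other side from a nonnegative third moment. Third moments play a similar role in lower bounds for the second eigenvalue of dense graphs; see [12]. The upper bound below is the standard Gaussian estimate, compare [5].

**Theorem 2.2** *If $Cn\le m\le cn^2$, then*
$$c\min\left\{\sqrt{\frac nm},\ \frac{n^3}{m^2}\right\}\le\kappa(n,m)-\sqrt2\le C\sqrt{\frac nm}.$$
*In particular, $\kappa(n,m)-\sqrt2$ has order $\sqrt{n/m}$ for $Cn\le m\le n^{5/3}$.*

*Proof* For the upper bound, let the $A_j$ be independent standard Gaussian vectors in $H_n$. The matrix deviation inequality [16, Theorem 9.1.1] gives
$$\mathbb E\sup_{T\in\Sigma}\big|\|\mathcal A(T)\|-\sqrt m\|T\|_2\big|\le C\,\mathbb E\sup_{T\in\Sigma}|\operatorname{Tr}A_1T|=C\,\mathbb E\|A_1\|\le C\sqrt n .$$
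Since $1/\sqrt2\le\|T\|_2\le1$ on $\Sigma$, some realization has $\kappa_A\le\sqrt2+C\sqrt{n/m}$.

For the lower bound, normalize $U_A=1$. We may assume $L_A^2\ge1/4$, since otherwise $\kappa_A>2$. Put
$$\eta=\max\{1-2L_A^2,\ 1/n\}\le1/2 .$$
For a unit vector $x$, define
$$K_x=\sum_j(x^*A_jx)A_j,\qquad Q_x=\sum_j(x^*A_j^\circ x)A_j^\circ .$$
With $\mu=\mathcal A(I/n)$ and $D=\sum_j\mu_jA_j$, we have
$$Q_x=K_x-D-(x^*Dx-\|\mu\|^2)I.\tag{2.7}$$
Below, $p\in\{1,3\}$ and expectations refer to a uniform unit vector $x$.

*The positive part of $Q_x$.* By Lemma 2.1, $\|K_x\|\le1$ and $y^*K_xy\le\eta$ for every unit $y\perp x$. So the second largest eigenvalue of $K_x$ is at most $\eta$, and
$$\|(K_x)_+\|_p^p\le1+\eta^pn .$$

If $P$ is an orthogonal projection of rank $k$, Lemma 2.1(2) gives $\|\mathcal A(P/k)\|^2\le\eta+1/k$. In particular $\|\mu\|^2\le2\eta$, and
$$\frac{|\operatorname{Tr}DP|}{k}=|\langle\mu,\mathcal A(P/k)\rangle|\le2\eta+\sqrt{2\eta/k}.$$
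The right side therefore bounds the $k$th largest eigenvalue of both $D$ and $-D$. Summing over $k$ and using $\eta n\ge1$, we get
$$\|D\|_p^p\le C(1+\eta^pn).$$
Jensen's inequality gives $\mathbb E|x^*Dx|^p\le\|D\|_p^p/n$.

The function $\|X_+\|_p=\max\{\operatorname{Tr}XY:Y\succeq0,\ \|Y\|_{p'}\le1\}$, where $p'$ is the conjugate exponent, is $1$-Lipschitz for $\|\cdot\|_p$. Thus (2.7) yields
$$\mathbb E\|(Q_x)_+\|_p^p\le C(1+\eta^pn).\tag{2.8}$$

*The negative part of $Q_x$.* We have $\operatorname{Tr}Q_x=0$, and by (2.1)
$$\mathbb E\operatorname{Tr}Q_x^3=\frac{2}{n(n+1)(n+2)}\sum_{i,j,k}\big(\Re\operatorname{Tr}A_i^\circ A_j^\circ A_k^\circ\big)^2\ge0 .$$
Consequently $\mathbb E\|Q_x\|_p^p\le2\,\mathbb E\|(Q_x)_+\|_p^p$ for both $p=1$ and $p=3$. By the Cauchy–Schwarz inequality and (2.8),
$$\mathbb E\|Q_x\|_2^2\le\big(\mathbb E\|Q_x\|_1\cdot\mathbb E\|Q_x\|_3^3\big)^{1/2}\le C\big(\sqrt{\eta n}+\eta^2n\big).\tag{2.9}$$

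*Comparison with $m$.* Let $\Gamma=(\operatorname{Tr}A_i^\circ A_j^\circ)_{i,j=1}^m$. Lemma 2.1(3) gives $\operatorname{Tr}\Gamma\ge(n^2-1)/2$. By (2.1),
$$\mathbb E\|Q_x\|_2^2=\frac{\|\Gamma\|_2^2}{n(n+1)}\ge\frac{(\operatorname{Tr}\Gamma)^2}{m\,n(n+1)}\ge\frac{cn^2}{m}.$$
Together with (2.9), this shows $\eta\ge c\min\{\sqrt{n/m},\,n^3/m^2\}$. When $m/n^2$ is below a small absolute constant, the right side exceeds $1/n$. Then $\eta=1-2L_A^2$ and $\kappa_A^2=2/(1-\eta)\ge2+2\eta$, which proves the lower bound.

Finally, $Cn\le m\le n^{5/3}$ with $C$ large implies both $m\le cn^2$ and $n^3/m^2\ge\sqrt{n/m}$. ∎

## 3 Stability with semidefinite measurements

The quadratic part of an affine measurement $\|B_jx+b_j\|^2$ is positive semidefinite, and this constraint changes the order of the best ratio. Our construction uses two standard facts about Gaussian matrices. The second rests on an observation of Schechtman [14].

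**Lemma 3.1** *Let $G$ be an $N\times k$ matrix of independent standard complex Gaussian entries.*

1. *For $t\ge0$, with probability at least $1-2e^{-t}$,*
$$\|G^*G-NI\|\le C\big(\sqrt{N(k+t)}+k+t\big).$$
2. *If $f:\mathbb C^N\to\mathbb R$ is $K$-Lipschitz and $f(\alpha w)=f(w)$ for $|\alpha|=1$, then*
$$\mathbb E\sup_{\|x\|=1}f(Gx)\le\mathbb Ef(Ge_1)+CK\sqrt k .$$

*Proof* For real matrices, (1) is [16, Theorem 4.6.1]. The complex case follows by writing $G=YV$, where $Y$ is a real Gaussian $N\times2k$ matrix and $V=2^{-1/2}\begin{bmatrix}I\\ iI\end{bmatrix}$ is an isometry.

For (2), take unit vectors $x,y$. Rotating $y$ so that $\langle x,y\rangle\ge0$ preserves $f(Gy)$ and does not increase $\|x-y\|$. Then $u=(x+y)/2$ and $v=(x-y)/2$ are orthogonal, so $Gu$ and $Gv$ are independent. Given $Gu$, the increment $f(Gu+Gv)-f(Gu-Gv)$ is an odd, $K\|x-y\|$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration its subgaussian norm is at most $CK\|x-y\|$. Dudley's inequality [16, Theorem 8.1.3] on the unit sphere now gives (2). ∎

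### 3.1 Optimal ratio of GPR

**Theorem 3.1** *For all $n\ge2$ and $m\ge1$,*
$$\kappa_+(n,m)^2\ge4\max\left\{1,\ \frac{n+1}{\sqrt m+1}\right\}.$$

*Proof* Let $A_j\succeq0$ and $L_A>0$. Put $S=\sum_jA_j$, $\tau=\operatorname{Tr}S$ and $F=\sum_j\|A_j\|_2^2$. Positivity gives $\operatorname{Tr}A_j\ge\|A_j\|_2$, so $\|A_j^\circ\|_2^2\le(1-1/n)\|A_j\|_2^2$. By Lemma 2.1(3),
$$F\ge2n(n+1)L_A^2.\tag{3.1}$$
Formula (2.2) gives $U_A^2\ge2F/(n(n+1))\ge4L_A^2$.

For the second bound, consider the combination $S/\sqrt m+A_j$. Its coefficient vector has squared norm $2+2/\sqrt m$. Lemma 2.1(1) and $A_j\succeq0$ imply
$$\operatorname{Tr}\Big[A_j\Big(\frac S{\sqrt m}+A_j\Big)\Big]\le U_A\sqrt{2+2/\sqrt m}\ \operatorname{Tr}A_j .$$
Summing over $j$ and using $\operatorname{Tr}S^2\ge\tau^2/n$, we obtain
$$U_A\,\tau\sqrt{2+2/\sqrt m}\ \ge\ \frac{\tau^2}{n\sqrt m}+F\ \ge\ 2\tau\sqrt{\frac F{n\sqrt m}} .$$
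Hence $U_A^2\ge2F/(n(\sqrt m+1))$, and (3.1) completes the proof. ∎

The first bound extends the constant $2$ of [10] to matrices of any rank. At $m=n^2$ the two bounds coincide, and they are attained whenever $\mathbb C^n$ contains $n^2$ equiangular lines. Indeed, the projections onto such lines form a projective $2$-design [13]. So $\|\mathcal A(T)\|^2$ is proportional to $\|T\|_2^2+(\operatorname{Tr}T)^2$, which ranges from $1/2$ to $2$ on $\Sigma$.

We next show that the second bound has the correct leading constant when $n\ll m\ll n^2$. Set
$$\delta=\delta(n,m)=(n/m)^{1/4}+(m/n^2)^{1/4}.$$

**Theorem 3.2** *Let $Cn\le m\le n^2$ and $r=\lceil n/\sqrt m\,\rceil$. Let $A_j=G_j^*G_j$, where $G_1,\dots,G_m$ are independent $r\times n$ standard complex Gaussian matrices. With probability at least $1/2$,*
$$\kappa_A^2\le\frac{4n}{\sqrt m}\,(1+C\delta).$$

*Proof* We use the elementary estimates
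$$n^{-1/8}\le\delta\le2,\qquad r\le2\sqrt n,\qquad n\le r\sqrt m\le n(1+\delta),\qquad\sqrt{mr}\le2\delta n .$$
Let $G$ be the $mr\times n$ matrix obtained by stacking the $G_j$. Put $Z_j=A_j-rI$ and $Z=\sum_jZ_j=G^*G-mrI$. Integrating Lemma 3.1(1) gives $\mathbb E\|Z\|\le C\sqrt{mrn}$.

We shall impose four events, (3.2)–(3.5), each of probability at least $0.9$. The first, obtained from Markov's inequality, is
$$\|Z\|\le C\sqrt{mrn}.\tag{3.2}$$

*The upper Lipschitz bound.* For a unit vector $x$, put $z(x)=(\|G_jx\|^2-r)_{j=1}^m$. By (3.2),
$$\|M_A(x)\|^2=mr^2+2r\,x^*Zx+\|z(x)\|^2\le n^2(1+C\delta)+\|z(x)\|^2 .$$
We split $z(x)$ into its few large coordinates and a truncated part.

Let $k=\lceil n^{1/4}\rceil$. For each set $J$ of $k$ indices, apply Lemma 3.1(1) to the $n\times kr$ matrix $(G_j^*)_{j\in J}$ with $t=k\log m+3$. Since $kr+t\le Cn^{3/4}$, a union bound gives the event
$$\sum_{j\in J}\|G_jx\|^2\le\Lambda:=n+Cn^{7/8}\qquad\text{for all }|J|=k,\ \|x\|=1.\tag{3.3}$$
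Put $\ell=\max\{r,\Lambda/k\}\le Cn^{3/4}$. By (3.3), fewer than $k$ of the numbers $\|G_jx\|^2$ exceed $\ell$, and
$$\sum_j(\|G_jx\|^2-\ell)_+\le\Lambda .$$
Consequently $\|z(x)\|\le\Lambda+f(Gx)$, where
$$f(w_1,\dots,w_m)=\Big(\sum_j\big(\min\{\|w_j\|^2,\ell\}-r\big)^2\Big)^{1/2}.$$

The function $f$ is phase invariant and $2\sqrt\ell$-Lipschitz. Each $\|G_jx\|^2$ has mean and variance $r$, and $\ell\ge r$, so $\mathbb Ef(Gx)\le\sqrt{mr}$. Lemma 3.1(2) and Markov's inequality give the event
$$\sup_{\|x\|=1}f(Gx)\le C\big(\sqrt{mr}+\sqrt{\ell n}\big)\le C\delta n.\tag{3.4}$$
Hence $\|z(x)\|\le n(1+C\delta)$ for every unit $x$, and
$$U_A^2\le2n^2(1+C\delta).$$

*The lower Lipschitz bound.* For $T=s\,xx^*-t\,yy^*\in\Sigma$, put
$$\xi_j(T)=\frac{\operatorname{Tr}Z_jT}{\sqrt r}=\frac{s(\|G_jx\|^2-r)-t(\|G_jy\|^2-r)}{\sqrt r}.$$
The two squared norms are independent Gamma variables with variance $r$ and fourth central moment $3r^2+6r$. Thus $\mathbb E\xi_j^2=s^2+t^2\ge1/2$ and $\mathbb E\xi_j^4\le9$.

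Let $R=(m/n)^{1/6}$ and $\psi(u)=\min\{u^2,R^2\}$. Since $u^2-\psi(u)\le u^4/R^2$, we have $\mathbb E\psi(\xi_j)\ge1/2-9/R^2$.

The function $\psi$ is $2R$-Lipschitz and vanishes at $0$. Let $\varepsilon_j$ be independent random signs. Symmetrization [16, Lemma 6.4.2] and the contraction inequality [8, Theorem 4.12] give
$$\mathbb E\sup_{T\in\Sigma}\Big|\sum_j\big(\psi(\xi_j)-\mathbb E\psi(\xi_j)\big)\Big|
\le\frac{CR}{\sqrt r}\,\mathbb E\Big\|\sum_j\varepsilon_jZ_j\Big\|
\le\frac{2CR}{\sqrt r}\,\mathbb E\|Z\|\le CR\sqrt{mn}.$$
By Markov's inequality we obtain the event
$$\inf_{T\in\Sigma}\sum_j\xi_j(T)^2\ge m\Big(\frac12-C(n/m)^{1/3}\Big).\tag{3.5}$$

Now $\operatorname{Tr}A_jT=r\operatorname{Tr}T+\sqrt r\,\xi_j(T)$. Projecting $\mathcal A(T)$ onto the orthogonal complement of the constant vectors removes the first term, so
$$\|\mathcal A(T)\|^2\ge r\sum_j\xi_j^2-\frac rm\Big(\sum_j\xi_j\Big)^2\ge r\sum_j\xi_j^2-\frac{\|Z\|^2}{m}.$$
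By (3.2) and (3.5), $L_A^2\ge mr\big(\frac12-C(n/m)^{1/3}\big)$. Since $mr\ge n\sqrt m$ and $m/n$ exceeds a large absolute constant,
$$L_A^2\ge\frac{n\sqrt m}{2(1+C\delta)}.$$
Dividing the estimate for $U_A^2$ by this one proves the theorem. ∎

Higher rank is essential here. If every $A_j\succeq0$ has rank at most $r$, then $F\le mrU_A^2$, and (3.1) gives $\kappa_A^2\ge2n(n+1)/(mr)$. When $m$ is a large fixed multiple of $n$, the best ratio therefore has order at least $n^{1/2}$ for frames and order exactly $n^{1/4}$ for semidefinite matrices, while it stays bounded for Hermitian matrices.

### 3.2 Optimal ratio of GAPR

We finish by transferring these bounds to the constants in (1.1).

**Theorem 3.3** *Let $n\ge2$. Whenever a pair $(B,b)$ with $m$ measurements satisfies (1.1),*
$$\frac{c_1}{c_0}\ge4\max\left\{1,\ \frac{n+1}{\sqrt m+1}\right\}.$$
*If $Cn\le m\le n^2$, some generalized affine phase retrievable pair satisfies (1.1) with*
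$$\frac{c_1}{c_0}\le\frac{4n}{\sqrt m}\big(1+C\delta(n,m)\big).$$
*In particular, $\rho(n,m)\sim4n/\sqrt m$ as $m/n\to\infty$ and $m/n^2\to0$.*

*Proof* We show that
$$\kappa_+(n,m)^2\le\rho(n,m)\le\kappa_+(n+1,m)^2.\tag{3.6}$$
Apply (1.1) to $tx$ and $ty$, divide by $t^4$, and let $t\to\infty$. With $A_j=B_j^*B_j$, the limit is
$$c_0\,d_2^2(x,y)\le\|M_A(x)-M_A(y)\|^2\le c_1\,d_2^2(x,y).$$
Thus $c_1/c_0\ge\kappa_A^2$, which is the left inequality in (3.6).

For the right inequality we use the lifting of [7, 19], with last coordinate $1/2$ so that no constant is lost. Given positive semidefinite $\tilde A_j\in H_{n+1}$, factor $\tilde A_j=(B_j,2b_j)^*(B_j,2b_j)$ and put $\tilde x=(x^T,1/2)^T$. Then $M_{B,b}(x)=M_{\tilde A}(\tilde x)$. The identity $d_2^2(x,y)=(\|x\|^2+\|y\|^2)^2-4|\langle x,y\rangle|^2$ gives
$$d_2^2(\tilde x,\tilde y)=\Big(\|x\|^2+\|y\|^2+\frac12\Big)^2-4\Big|\langle x,y\rangle+\frac14\Big|^2=d_2^2(x,y)+d^2(x,y).$$
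Hence (1.1) holds with $c_0=L_{\tilde A}^2$ and $c_1=U_{\tilde A}^2$. When $c_0>0$, this also shows that $M_{B,b}$ is injective.

The theorem now follows from Theorem 3.1 in dimension $n$ and Theorem 3.2 in dimension $n+1$, because $\delta(n+1,m)\le2\delta(n,m)$ and $1/n\le\delta(n,m)$. ∎
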